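# Small-Set Concentrability: Error Propagation and Exact Rates without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which property of the transition kernel makes batch reinforcement learning possible when the function space is only known to contain the optimal action-value function. We introduce a one-step coefficient $\Lambda_p$, $p\ge2$, that measures how strongly a controller can push probability into sets of small sampling measure. If $\gamma\Lambda_p<1$, then all policies have bounded expected concentrability, and a procedure that needs no knowledge of the kernel has performance loss $\tilde O(n^{-1/p})$ from $n$ transitions. For bounded transition densities, this improves the known rate $n^{-1/4}$ to $n^{-1/2}$. It gives the same rate for kernels with unbounded densities, including stable Gaussian systems, with constants free of the dimension. Conversely, for every finite MDP with holding probabilities, equipped with a context variable and an entry decision, the minimax loss is exactly $n^{-1/p^*+o(1)}$, where $p^*=\inf\{p\ge2:\gamma\Lambda_p<1\}$.

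## 1 Introduction

Approximate Value Iteration (AVI) and Approximate Policy Iteration (API) reduce a large reinforcement learning (RL) problem to a sequence of fitting problems in a function space $\mathcal F$. Each fit is accurate under a sampling distribution $\nu$, while the resulting policy visits states according to another distribution. Error propagation results connect the two through *concentrability coefficients* (Munos [2, 3], Antos et al. [4], Scherrer [6], Xie and Jiang [7]).

Farahmand et al. [1] showed that the second moment of the density of the future-state distribution can replace its supremum in these coefficients. They named, as the main open issue, how such *expected* concentrability depends on the number of steps and on the transition kernel. Some sufficient conditions are known, based on bounded densities and Lyapunov exponents (Munos and Szepesvári [5]) or on low rank (Chen and Jiang [8]).

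These analyses also need every fit to be accurate. To ensure this, one assumes *Bellman completeness*: the Bellman operator maps $\mathcal F$ nearly into itself. The resulting problem is now well understood [8, 9]. However, completeness can be destroyed by enlarging $\mathcal F$. One would prefer to assume only *realizability*, $Q^*\in\mathcal F$, but Foster et al. [10] proved that realizability and concentrability together are insufficient. What, then, must the kernel satisfy for realizability to be enough?

Two answers are known. Policy evaluation is stable when $\nu$ is invariant for the evaluated policy (Tsitsiklis and Van Roy [11]). For control, we have the following result, in which $H=1/(1-\gamma)$ and $\rho$ is the initial distribution.

**Proposition 1 (Learning from Realizability – [12]).** *Suppose that $P(\cdot|x,a)\le C_P\,\nu$ for all $(x,a)$, that $\rho\le C_P\,\nu$, and that $Q^*\in\mathcal F$. From $n$ independent transitions with uniformly drawn actions, one can find a policy whose loss is, with probability at least $1-\delta$,*
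$$\tilde O\Big(H^3\sqrt{C_P|\mathcal A|}\,\big(\log(|\mathcal F|/\delta)/n\big)^{1/4}\Big).$$

The supremum has returned here in a severe form. The assumption allows the next state to carry at most $\log C_P$ nats of information about the current one, which excludes even a scalar linear system with Gaussian noise. Other positive results put conditions on how $\mathcal F$ interacts with the dynamics (Zanette [14], Liu et al. [15]), or need an estimated density ratio (van der Laan and Kallus [16]). Closest to our question, Jia et al. [13] showed that finite-horizon policy evaluation is governed, up to polynomial factors, by the concentrability of an aggregated model built from $\mathcal F$. This leaves open which kernels are safe for every $\mathcal F$, and what the rate is.

This work addresses both questions with one coefficient, which depends only on $\nu$ and the one-step kernel. There are three contributions.

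1. The coefficient bounds the **expected concentrability** of all policy sequences (Section 3).
2. It makes **realizability sufficient**, at the rate $n^{-1/p}$ (Section 4). The case $p=2$ contains both known regimes, as well as sparse and high-dimensional systems that belong to neither.
3. It gives the **exact minimax exponent**, kernel by kernel, for contextual versions of finite MDPs (Section 5).

Section 6 discusses examples and consequences.

## 2 Background

We consider a discounted MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and may be correlated with the next state. A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. The symbols $P^\pi,V^\pi,V^*,Q^*$ and the Bellman optimality operator $T^*$ have their usual meanings.

We write $\|\cdot\|_p$ for the $L_p(\nu)$ norm, and $q=p/(p-1)$. Throughout, $p\ge2$ and $c_\rho\triangleq\|d\rho/d\nu\|_2<\infty$. For bounded measurable functions $\varphi$ on $\mathcal X$ and $f$ on $\mathcal X\times\mathcal A$, define
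$$(M\varphi)(x)\triangleq\max_a\int\varphi(x')P(dx'|x,a),\qquad |f|_{\mathcal A}(x)\triangleq\max_a|f(x,a)|.$$
The operator $M$ is monotone and subadditive, and it fixes constants. It satisfies
$$|T^*f-T^*g|_{\mathcal A}\le\gamma M|f-g|_{\mathcal A}.\tag{1}$$

The performance loss of $\pi$ is $\mathcal L(\pi)\triangleq\int(V^*-V^\pi)\,d\rho$. Let $\rho^\pi=(1-\gamma)\sum_{m\ge0}\gamma^m\rho(P^\pi)^m$. The performance difference identity reads $\mathcal L(\pi)=H\int(V^*(x)-Q^*(x,\pi(x)))\,d\rho^\pi$. Hence, if $\pi$ is greedy w.r.t. $f$,
$$\mathcal L(\pi)\le2H\int|f-Q^*|_{\mathcal A}\,d\rho^\pi.\tag{2}$$

The data are $n$ independent transitions $(X_i,A_i,R_i,X_i')$, where $X_i\sim\nu$ and $A_i$ is uniform and independent of $X_i$. The set $\mathcal F$ is finite, and its elements are bounded by $H$.

Finally, since $z^\vartheta\le1+z$ for $z\ge0$ and $0<\vartheta\le1$, we have
$$Dy^\vartheta\le\epsilon+\epsilon(D/\epsilon)^{1/\vartheta}y\qquad(D,y\ge0,\ \epsilon>0).\tag{3}$$

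## 3 Error Propagation through Level Sets

In this section we show that an error is controlled by the averages of a Bellman residual over the level sets of that error. Unlike the norm of the residual, these averages can be estimated from data. We first define the coefficient that makes this work.

**Definition 2 (Small-Set Concentrability).** *A pair $\kappa,B\in[0,\infty)$ is $p$-admissible if every bounded measurable $\varphi\ge0$ satisfies*
$$\int\varphi^{p-1}M\varphi\,d\nu\le\kappa\|\varphi\|_p^p+B\|\varphi\|_p\int\varphi^{p-1}d\nu.\tag{4}$$
*Let $\Lambda_p$ be the infimum of $\kappa$ over all $p$-admissible pairs, and let*
$$p^*\triangleq\inf\{p\ge2:\gamma\Lambda_p<1\},$$
*with $\inf\emptyset=\infty$.*

Inequality (4) is a controlled analogue of the Nash and super-Poincaré inequalities [17, 18]. The next lemma explains the name: only functions with small support matter.

**Lemma 3.** *(a) Suppose that $\|M\varphi\|_p\le D\|\varphi\|_p$ for all bounded $\varphi\ge0$. Let $\Lambda_p(s)$ be the supremum of $\int\varphi^{p-1}M\varphi\,d\nu$ over such $\varphi$ with $\|\varphi\|_p\le1$ and $\nu(\varphi>0)\le s$. Then $\Lambda_p=\lim_{s\to0}\Lambda_p(s)$.*

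*(b) For every MDP and all $p'>p$, we have $\Lambda_{p'}\le\Lambda_p^{p/p'}$. Consequently, $\gamma\Lambda_p<1$ for $p>p^*$, and $\gamma\Lambda_p>1$ for $2\le p<p^*$.*

*Proof.* Part (a): By (4) and Hölder's inequality, $\Lambda_p(s)\le\kappa+Bs^{1/p}$ for every admissible pair.

For the converse, let $\|\varphi\|_p=1$, $y=\int\varphi^{p-1}d\nu$ and $t=s^{-1/p}$. Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1=\varphi\mathbf 1\{\varphi>t\}$. Then $\nu(\varphi_1>0)\le s$, $M\varphi\le M\varphi_1+t$, and $\|\varphi_2\|_p^p\le ty$. Therefore
$$\int\varphi^{p-1}M\varphi\,d\nu\le\Lambda_p(s)+D(ty)^{1/q}+ty.$$
By (3), for every $\epsilon>0$ there is an admissible pair with $\kappa=\Lambda_p(s)+\epsilon$.

Part (b): Let $(\kappa,B)$ be $p$-admissible and $\|\varphi\|_{p'}=1$. Put $\vartheta=p/p'$, $\psi=\varphi^{1/\vartheta}$ and $y=\int\varphi^{p'-1}d\nu$. Then $\|\psi\|_p=1$, and $M\varphi\le(M\psi)^\vartheta$ by Jensen's inequality. Hölder's inequality gives
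$$\int\varphi^{p'-1}M\varphi\,d\nu\le\int(\psi^{p-1}M\psi)^\vartheta(\varphi^{p'})^{1-\vartheta}d\nu\le\Big(\kappa+B\int\psi^{p-1}d\nu\Big)^\vartheta\le\kappa^\vartheta+B^\vartheta y^{\frac{p-1}{p'-1}}.$$
The last step uses $(p-1)/\vartheta\le p'-1$. Now (3) proves the inequality. In particular, $\gamma\Lambda_p\le1$ implies $\gamma\Lambda_{p'}<1$, which yields both consequences. $\square$

For the rest of this section and the next, fix a $p$-admissible pair with $\gamma\kappa<1$, and set
$$\lambda=1-\gamma\kappa,\qquad C=\frac{\gamma B+(1-\gamma)c_\rho}{\lambda},\qquad\omega(\varepsilon)=\left(\frac{\varepsilon^2\,(4+p\log_+(1/\varepsilon))}{\lambda^2}\right)^{1/p}.$$

**Theorem 4 (Error Propagation through Level Sets).** *Every measurable $u:\mathcal X\to[0,U]$ satisfies*
$$u\le\gamma BH\|\varphi\|_p+\varphi$$
*for a bounded function $\varphi\ge0$ with the following properties.*

*(a) If $h\ge0$ and $\int_{\{u>y\}}(u-\gamma Mu)\,d\nu\le\int_{\{u>y\}}h\,d\nu$ for all $y\ge0$, then $\|\varphi\|_p\le\|h\|_p/\lambda$.*

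*(b) If $\varepsilon>0$ and $\int_{\{u>y\}}(u-\gamma Mu)\,d\nu\le U\big(\varepsilon\sqrt{\nu(u>y)}+\varepsilon^2\big)$ for all $y\ge0$, then $\|\varphi\|_p\le U\omega(\varepsilon)$.*

*Proof.* We use a truncation in the manner of Stampacchia [19]. The map $t\mapsto\|(u-t)_+\|_p$ is continuous and nonincreasing, so some $t\ge0$ solves
$$(1-\gamma)t=\gamma B\|(u-t)_+\|_p.$$
Let $\varphi=(u-t)_+$. The claimed pointwise bound is then $u\le t+\varphi$. We have $Mu\le t+M\varphi$ everywhere, and $u=t+\varphi$ wherever $\varphi>0$. So, by (4) and the choice of $t$,
$$\int\varphi^{p-1}(u-\gamma Mu)\,d\nu\ge\lambda\|\varphi\|_p^p+\big((1-\gamma)t-\gamma B\|\varphi\|_p\big)\int\varphi^{p-1}d\nu=\lambda\|\varphi\|_p^p.\tag{5}$$
The weight on the left is a mixture of indicators of level sets:
$$\varphi^{p-1}=\int_0^U(p-1)z^{p-2}\,\mathbf 1\{u>t+z\}\,dz.\tag{6}$$

Part (a): By (5) and (6), $\lambda\|\varphi\|_p^p\le\int\varphi^{p-1}h\,d\nu\le\|\varphi\|_p^{p-1}\|h\|_p$.

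Part (b): By homogeneity, take $U=1$. If $\varepsilon\ge1$, then $\omega(\varepsilon)\ge1$ and the claim is trivial. Otherwise, let $G(z)=\nu(\varphi>z)$ and $W=\|\varphi\|_p^p=p\int_0^1z^{p-1}G(z)\,dz$. From (5) and (6),
$$\lambda W\le\varepsilon^2+\varepsilon\int_0^1(p-1)z^{p-2}\sqrt{G(z)}\,dz.$$
The integral over $[0,\varepsilon]$ is at most $\varepsilon^{p-1}\le\varepsilon$. By the Cauchy-Schwarz inequality and $z^{p-3}\le1/z$, the integral over $[\varepsilon,1]$ is at most $\sqrt{pW\log(1/\varepsilon)}$. Hence
$$\lambda W\le2\varepsilon^2+\frac{\lambda W}2+\frac{p\,\varepsilon^2\log(1/\varepsilon)}{2\lambda}.$$
Rearranging and using $\lambda\le1$ finishes the proof. $\square$

As a first application, we bound the coefficients of [1] in terms of the kernel and the number of steps. They correspond to $p=q=2$.

**Theorem 5 (Expected Concentrability).** *Let $\rho_m=\rho P^{\pi_1}\cdots P^{\pi_m}$ for an arbitrary sequence of policies, and let $\bar\rho=(1-\gamma)\sum_{m\ge0}\gamma^m\rho_m$. Then*
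$$\Big\|\frac{d\bar\rho}{d\nu}\Big\|_q\le C,\qquad\limsup_{m\to\infty}\Big\|\frac{d\rho_m}{d\nu}\Big\|_q^{1/m}\le\max\{1,\Lambda_p\}.$$
*If $\kappa<1$, then also $\|d\rho_m/d\nu\|_q\le e\big((m+1)B+c_\rho\big)/(1-\kappa)$ for all $m$.*

*Proof.* For bounded $h\ge0$, let $u\ge0$ be the bounded solution of $u=h+\gamma Mu$. By induction, $u\ge\sum_m\gamma^mP^{\pi_1}\cdots P^{\pi_m}h$. Theorem 4(a) gives
$$\int h\,d\bar\rho\le(1-\gamma)\int u\,d\rho\le(1-\gamma)(\gamma BH+c_\rho)\frac{\|h\|_p}\lambda=C\|h\|_p.$$
Thus $\bar\rho\ll\nu$, and the first claim follows by duality.

Inequality (4) does not involve $\gamma$. We may therefore repeat the argument with any admissible pair and any $\gamma'\in(0,1)$ such that $\gamma'\kappa<1$. Keeping only the $m$-th term gives
$$\Big\|\frac{d\rho_m}{d\nu}\Big\|_q\le(\gamma')^{-m}\,\frac{B/(1-\gamma')+c_\rho}{1-\gamma'\kappa}.$$
For the second claim, take $m$-th roots, let $m\to\infty$, and then optimize over $\gamma'$ and $\kappa$. For the third, take $\gamma'=m/(m+1)$; the case $m=0$ is immediate. $\square$

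## 4 Learning from Realizability

We now turn Theorem 4 into a learning procedure. Following Xie and Jiang [12], we compare candidates in pairs. Where they discretize the values of both candidates, we use only the nested level sets of their difference.

For $f,g\in\mathcal F$, let $u_{fg}=|f-g|_{\mathcal A}$. Let $a_{fg}(x)$ be the first action that attains this maximum, and let $\sigma_{fg}(x)$ be the sign of $(f-g)(x,a_{fg}(x))$. For a transition $(X,A,R,X')$, put
$$Z_{fg}=|\mathcal A|\,\mathbf 1\{A=a_{fg}(X)\}\,\sigma_{fg}(X)\Big(f(X,A)-R-\gamma\max_{a}f(X',a)\Big).$$
Denote by $\hat J_{fg}(y)$ the sample mean of $Z_{fg}\mathbf 1\{u_{fg}(X)>y\}$, and by $\nu_n$ the empirical distribution of $X_1,\dots,X_n$. Define
$$\zeta=\frac{|\mathcal A|}{n}\log\frac{6(n+1)|\mathcal F|^2}{\delta},\qquad\operatorname{score}(f)=\max_{g\in\mathcal F,\ y\ge0}\ \frac{\hat J_{fg}(y)}{\sqrt{\nu_n(u_{fg}>y)}+\sqrt\zeta}.$$
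The procedure finds a minimizer $\hat f$ of the score and returns its greedy policy $\hat\pi$. It needs one sort of the sample for each pair. It does not use $p$, $\kappa$, $B$ or $\nu$.

**Theorem 6 (Performance Loss without Completeness).** *Let $\varepsilon_{\mathcal F}=\min_{g\in\mathcal F}\big\||g-T^*g|_{\mathcal A}\big\|_2$. There is an absolute constant $c$ such that, with probability at least $1-\delta$,*
$$\mathcal L(\hat\pi)\le8H^2(BH+C)\,\omega(\varepsilon),\qquad\varepsilon=c\big(\varepsilon_{\mathcal F}/H+\sqrt\zeta\big).$$
*In particular, if $Q^*\in\mathcal F$, then $\mathcal L(\hat\pi)=\tilde O\big((\log(|\mathcal F|/\delta)/n)^{1/p}\big)$ for every $p$ with $\gamma\Lambda_p<1$.*

*Proof.* Let $U=2H$, and let $c_1,c_2,\dots$ denote absolute constants. Write $E_y=\{u_{fg}>y\}$. The expectation of $\hat J_{fg}(y)$ is
$$J_{fg}(y)=\int_{E_y}\sigma_{fg}(x)\,(f-T^*f)(x,a_{fg}(x))\,d\nu.$$
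Since $a_{gf}=a_{fg}$ and $\sigma_{gf}=-\sigma_{fg}$, inequality (1) yields
$$J_{fg}(y)+J_{gf}(y)\ge\int_{E_y}(u_{fg}-\gamma Mu_{fg})\,d\nu.\tag{7}$$

We first control the sampling error uniformly in $y$. Note that $|Z_{fg}|\le|\mathcal A|U$ and $\mathbb E[Z_{fg}^2\,|\,X]\le|\mathcal A|U^2$. Group the thresholds by the value of $\lfloor n\nu(E_y)\rfloor\in\{0,\dots,n\}$. The sets $E_y$ are nested, so the intersection $E^-$ and the union $E^+$ of a group are measurable and satisfy $\nu(E^+\setminus E^-)\le1/n$.

For each pair and each group, apply Bernstein's inequality to $Z_{fg}\mathbf 1_{E^-}$, $\mathbf 1_{E^-}$ and $\mathbf 1_{E^+\setminus E^-}$. The last of these gives $\nu_n(E^+\setminus E^-)\le c_1\zeta/|\mathcal A|$, which bounds the cost of replacing $E_y$ by $E^-$. By a union bound, with probability at least $1-\delta$, for all $f,g,y$,
$$|\hat J_{fg}(y)-J_{fg}(y)|\le c_2U\big(\sqrt{\zeta\nu(E_y)}+\zeta\big),\qquad|\nu_n(E_y)-\nu(E_y)|\le c_2\big(\sqrt{\zeta\nu(E_y)}+\zeta\big).\tag{8}$$
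The second inequality shows that $\sqrt{\nu_n(E_y)}+\sqrt\zeta$ and $\sqrt{\nu(E_y)}+\sqrt\zeta$ are within an absolute factor of each other.

Now let $g$ attain $\varepsilon_{\mathcal F}$. By the Cauchy-Schwarz inequality, $J_{gf}(y)\le\varepsilon_{\mathcal F}\sqrt{\nu(E_y)}$ for every $f$. Hence (8) gives
$$\operatorname{score}(\hat f)\le\operatorname{score}(g)\le c_3(\varepsilon_{\mathcal F}+U\sqrt\zeta).$$
Using (8) again, now for the pair $(\hat f,g)$, we get
$$J_{\hat fg}(y)+J_{g\hat f}(y)\le c_4(\varepsilon_{\mathcal F}+U\sqrt\zeta)\big(\sqrt{\nu(E_y)}+\sqrt\zeta\big)\le U\big(\varepsilon\sqrt{\nu(E_y)}+\varepsilon^2\big),$$
provided $c$ is large enough. By (7), $u_1=|\hat f-g|_{\mathcal A}$ satisfies the hypothesis of Theorem 4(b). So does $u_2=|g-Q^*|_{\mathcal A}$, because (1) gives $u_2-\gamma Mu_2\le|g-T^*g|_{\mathcal A}$ pointwise.

Theorems 4 and 5 now give $\int u_i\,d\rho^{\hat\pi}\le(BH+C)U\omega(\varepsilon)$ for $i=1,2$. Since $|\hat f-Q^*|_{\mathcal A}\le u_1+u_2$, the result follows from (2). $\square$

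The same proof covers any known logging policy $\pi_b(a|x)\ge1/A_0$. Replace $|\mathcal A|$ by $1/\pi_b(A|X)$ in $Z_{fg}$, and by $A_0$ in $\zeta$.

## 5 The Exact Rate

In this section we show that $p^*$ is the true exponent for each kernel in a large family. We start from a finite MDP and attach a context, such as a description of the current user or task. Each transition either keeps the context or redraws it.

**Definition 7 (Contextual MDP).** *Let $\Theta$ be a finite set with a positive probability vector $\mu$, and let $|\mathcal A|\ge2$. For each action $a$, let $S_a$ and $K_a$ be nonnegative matrices such that $S_a+K_a$ is stochastic and $S_a(\theta,\theta)>0$ for all $\theta$. The state space is $\{x_0\}\cup(\Theta\times[0,1))$.*

- *From $(\theta,z)$, action $a$ leads to $(\theta',z)$ with probability $S_a(\theta,\theta')$. With probability $K_a(\theta,\theta')$, it leads to $\theta'$ with a fresh uniform context.*
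- *From $x_0$, action 1 leads to a state drawn from $\mu\otimes\mathrm{Unif}$. The other actions stay at $x_0$.*

*We take $\rho=\delta_{x_0}$ and $\nu=\frac12\delta_{x_0}+\frac12\,\mu\otimes\mathrm{Unif}$.*

The learner knows $(\Theta,\mu,S,K,\gamma)$, but not how the states are encoded. Formally, an *instance* consists of:

- a bimeasurable relabeling of the states that fixes $x_0$, and a relabeling of the actions at each of the other states;
- a reward law with values in $[-1,1]$;
- a set $\mathcal F\ni Q^*$ with $|\mathcal F|\le n$.

The learner receives $\mathcal F$ and the $n$ relabeled transitions. Let $\mathcal L_n^*$ be the infimum over learners of the supremum over instances of the expected loss.

**Theorem 8 (Minimax Rate).** *For every contextual MDP,*
$$\Lambda_p=\max_{\phi\ge0,\ \phi\ne0}\frac{\sum_\theta\mu(\theta)\phi(\theta)^{p-1}\max_a(S_a\phi)(\theta)}{\sum_\theta\mu(\theta)\phi(\theta)^p},\tag{9}$$
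*the exponent $p^*$ is finite, and*
$$\mathcal L_n^*=n^{-1/p^*+o(1)}\qquad(n\to\infty).$$
*The procedure of Section 4 attains this rate. The lower bound holds already with $|\mathcal F|=2$.*

*Proof.* Denote the right side of (9) by $w_p$, and let $B=2/\min_\theta\mu(\theta)$. For $\varphi\ge0$,
$$M\varphi(\theta,z)\le\max_a\big(S_a\varphi(\cdot,z)\big)(\theta)+B\|\varphi\|_1,\qquad M\varphi(x_0)\le B\|\varphi\|_1.$$
Multiplying by $\varphi^{p-1}$ and integrating shows that $(w_p,B)$ is $p$-admissible. Substituting $\varphi=\phi(\theta)\mathbf 1\{z<s\}$ in (4) and letting $s\to0$ shows that $\Lambda_p\ge w_p$. This proves (9), and Lemma 3(b) gives $p^*<\infty$.

Admissibility is invariant under relabeling. So Theorem 6 with $\delta=1/n$, applied to every $p>p^*$, gives the upper bound.

A lower bound of order $n^{-1/2}$ always holds. Let staying at $x_0$ pay $\pm1$ with mean $1/(8\sqrt n)$ or $-1/(8\sqrt n)$, and let all other rewards vanish. By Pinsker's inequality, the sign is misjudged with constant probability.

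It remains to show that $\mathcal L_n^*\ge c\,n^{-1/p}$ whenever $2\le p<p^*$, with $c>0$ independent of $n$. We hide an aggregation of the states by a random relabeling, a device due to [10, 13]. The new step is to build, from the maximizer in (9), an aggregation that amplifies errors at exactly the required rate.

*Step 1: The aggregation.* By Lemma 3(b), $\gamma w_p>1$. Take a maximizer $\phi$ in (9), and relabel the actions so that action 1 attains the inner maximum at every $\theta$. A strict inequality survives a small perturbation. So, after rounding and rescaling, we may assume that $\phi(\theta)=\beta^{k(\theta)}$, where $\beta>1$ and the $k(\theta)$ are integers with minimum $0$ and maximum $k_0$, and that
$$\gamma\sum_{\theta,\theta'}\bar\mu(\theta)S_1(\theta,\theta')\,\beta^{k(\theta')-k(\theta)}\ge1,\qquad\bar\mu\triangleq\frac{\mu\phi^p}{\sum\mu\phi^p}.\tag{10}$$

Let $L\ge k_0+2$ be the least integer with $n\beta^{-p(L-k_0)}\le1/8$. Split $[0,1)$ into intervals $I_0,\dots,I_L$, where $I_j$ has length $(1-\beta^{-p})\beta^{-pj}$ for $j<L$, and $I_L$ has length $\beta^{-pL}$. For $z\in I_j$, assign $(\theta,z)$ to the *cell*
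$$\iota(\theta,z)=\min\{k(\theta)+j,\ L\}.$$
Cell $L$ has $\nu$-measure at most $1/(8n)$. In every cell $i$ with $k_0\le i<L$, the conditional law of $\theta$ is exactly $\bar\mu$.

*Step 2: The aggregated value.* Let $\bar P(i'|i,a)=\mathbb P(\iota(X')=i'\mid\iota(X)=i,A=a)$ under the sampling law. Put $\eta=\min_{a,\theta}S_a(\theta,\theta)$ and $\tau=(1-\gamma)\eta$. Let $\bar Q$ and $\bar V$ be the optimal value functions of the finite MDP with kernel $\bar P$ and reward $\bar r(i)=\tau\mathbf 1\{i=L\}$. They take values in $[0,\eta]$.

Define $g(L)=\tau$, and $g(i)=\tau\beta^{-L-k_0}(\beta^i-\beta^{k_0})_+$ for $i<L$. For $0\le i'\le L+k_0$,
$$g(\min\{i',L\})\ge\tau\beta^{-L-k_0}(\beta^{i'}-\beta^{k_0}).$$
Let $k_0<i<L$. Dropping the transitions that redraw the context and using (10), we obtain
$$\gamma\sum_{i'}\bar P(i'|i,1)g(i')\ge\tau\beta^{-L-k_0}\,\gamma\sum_{\theta,\theta'}\bar\mu(\theta)S_1(\theta,\theta')\big(\beta^{i+k(\theta')-k(\theta)}-\beta^{k_0}\big)\ge g(i).$$
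For $i\le k_0$ and for $i=L$, we have $g(i)=\bar r(i)$. Thus $g\le\bar r+\gamma\bar P(\cdot|\cdot,1)g$, and therefore $\bar V\ge g$. The measure of cell $k_0+1$ does not depend on $L$, and $g(k_0+1)=\tau(\beta-1)\beta^{-L}$. By the choice of $L$, for some $c'>0$ independent of $n$,
$$v\triangleq\gamma\int\bar V(\iota(x))\,d(\mu\otimes\mathrm{Unif})\ge c'n^{-1/p}.\tag{11}$$

*Step 3: Two reward laws.* Under both laws, entering from $x_0$ pays $0$ and staying pays $(1-\gamma)v/2$. All other rewards are $\pm1$. Under law 0, they are independent fair signs. To define law 1, for $x=(\theta,z)$ let
$$r_1(x,a)=\bar Q(\iota(x),a)-\gamma\int\bar V(\iota(x'))P(dx'|x,a)\in[-\eta,\eta].$$
Given the transition, the reward has mean $r_1(x,a)/S_a(\theta,\theta)$ if $x'=x$, and mean $0$ otherwise. Its mean given $(x,a)$ is then $r_1(x,a)$.

Away from $x_0$, the Bellman equation gives $Q_0^*=0$ under law 0, and $Q_1^*(x,a)=\bar Q(\iota(x),a)$ under law 1. Take $\mathcal F=\{Q_0^*,Q_1^*\}$. Staying at $x_0$ is worth $v/2$. Entering and then acting optimally is worth $0$ under law 0 and $v$ under law 1. So a wrong decision at $x_0$ costs at least $v/2$.

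The Bellman equation for $\bar Q$ shows that, under law 1,
$$\mathbb E\big[R\,\mathbf 1\{X'=X\}\,\big|\,\iota(X)=i,A=a\big]=\mathbb E\big[r_1(X,a)\,\big|\,\iota(X)=i\big]=0\qquad(i<L).\tag{12}$$

*Step 4: Indistinguishability.* Cut each $I_j$ into $N=32n^2$ equal intervals. Call the product of one of them with a singleton $\{\theta\}$ a *piece*. A state other than $x_0$ is determined by its piece and its relative offset in $[0,1)$. Relabel the states by a uniformly random permutation of the pieces, keeping the offsets.

Treat $x_0$ as a cell of its own. The *record* of a transition consists of the cells and offsets of $X$ and $X'$, the indicator of $X'=X$, the action, and the reward. The first three items have the same joint distribution under both laws, and the rewards at $x_0$ agree.

If $X$ is in a cell $i<L$, the reward is a fair sign given the rest of the record, under both laws. For $X'\ne X$, this holds by construction. For $X'=X$, it follows from (12), because the common offset is independent of the piece and the reward. Hence the $n$ records under the two laws can be coupled to agree with probability at least $7/8$.

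Say that a sample has a *collision* if two of its $2n$ states lie in the same piece, other than through $X_i'=X_i$. This has probability at most $2n^2/N=1/16$ under each law. Two collision-free samples with the same records differ by a permutation of pieces that preserves cells. Such a permutation leaves $\mathcal F$ unchanged, and composing it with a uniform permutation gives a uniform permutation. So the two samples induce the same distribution of the learner's input.

The laws of the input are therefore within $1/8+2/16=1/4$ in total variation. For some reward law and some relabeling, the decision at $x_0$ is wrong with probability at least $3/8$. Thus $\mathcal L_n^*\ge3v/16$, and (11) completes the proof. $\square$

When the context never changes, the theorem gives a dichotomy.

**Corollary 9 (Persistent Context).** *Suppose that $K_a=0$ for all $a$. If $\mu$ is invariant under every policy on $\Theta$, then $p^*=2$ for all $\gamma$. Otherwise, there is a $\Gamma>0$, independent of $\gamma$, such that $p^*\ge\Gamma/\log(1/\gamma)$.*

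*Proof.* In the first case, Hölder's and Jensen's inequalities in (9) give $\Lambda_p\le1$.

In the second case, let $S$ be the transition matrix of a policy with $\mu S\ne\mu$. Put $h=1+\epsilon(\mu S-\mu)/\mu$ and $\mu'=h\mu$. For small $\epsilon>0$, $\mu'$ is a positive probability vector and
$$\Gamma\triangleq\sum_\theta(\mu'S-\mu')(\theta)\log h(\theta)=\epsilon\sum_\theta\frac{(\mu S-\mu)(\theta)^2}{\mu(\theta)}+O(\epsilon^2)>0.$$
Take $\phi=h^{1/p}$ in (9). Jensen's inequality gives
$$\Lambda_p\ge\sum_{\theta,\theta'}\mu'(\theta)S(\theta,\theta')\big(h(\theta')/h(\theta)\big)^{1/p}\ge e^{\Gamma/p}.$$
So $\gamma\Lambda_p<1$ forces $p>\Gamma/\log(1/\gamma)$. $\square$

## 6 Discussion

We now compare these results with earlier ones, and verify Definition 2 for several kinds of dynamics.

### 6.1 Small sets instead of bounded densities

The two known regimes correspond to the two terms of (4). If $\nu$ is invariant for every policy, as in on-policy evaluation [11], then $(\kappa,B)=(1,0)$ is admissible. If $\|dP(\cdot|x,a)/d\nu\|_2^2\le C_P$ for all $(x,a)$, then $M\varphi\le\sqrt{C_P}\|\varphi\|_2$, so $(0,\sqrt{C_P})$ is 2-admissible. In the latter case, with $c_\rho^2\le C_P$ and $Q^*\in\mathcal F$, Theorem 6 gives
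$$\mathcal L(\hat\pi)=\tilde O\Big(H^3\sqrt{C_P|\mathcal A|}\,\big(\log(|\mathcal F|/\delta)/n\big)^{1/2}\Big).$$
This has the prefactor of Proposition 1 and twice its exponent, and it needs only second moments.

Densities need not be moderate in any sense. Let $\nu$ be uniform on a finite $\mathcal X$, and suppose that each action has a doubly stochastic matrix $P_a$ with second singular value at most $\sigma$. Since
$$M\varphi\le\|\varphi\|_1+\max_a\big|P_a(\varphi-\|\varphi\|_1)\big|,$$
the pair $(\sigma\sqrt{|\mathcal A|},1)$ is 2-admissible. For walks on non-bipartite Ramanujan graphs of degree $b\ge16|\mathcal A|$, we get $\kappa\le1/2$. The loss bound is then independent of $|\mathcal X|$, although $C_P\ge|\mathcal X|/b$.

### 6.2 Bounds free of the dimension

**Proposition 10 (Hypercontractive Kernels).** *(a) Suppose that $\|M\varphi\|_\alpha\le D\|\varphi\|_2$ for some $\alpha>2$ and all bounded $\varphi\ge0$. Then $\big(\kappa,\ \kappa(D/\kappa)^{\alpha/(\alpha-2)}\big)$ is 2-admissible for every $\kappa>0$. In particular, $\Lambda_2=0$.*

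*(b) On $\mathbb R^d$, let $X'=GX+b(X,a)+\xi$, where $\xi\sim\mathcal N(0,I)$, $\|G\|\le\varrho\in(0,1)$, and $b$ is measurable with $|b|\le\bar b$. Let $\nu_0$ be the invariant law of the system with $b=0$, and let $\rho=\nu_0$. Let $\nu$ be any mixture of the laws of $X_0,X_1,\dots$ under any logging policy started from $\nu_0$. Then (a) holds, and $\alpha$, $D$ and a bound on $c_\rho$ can be chosen to depend only on $\varrho$ and $\bar b$.*

*Proof.* Part (a): Let $\|\varphi\|_2=1$. Hölder's inequality and interpolation give
$$\int\varphi M\varphi\,d\nu\le D\|\varphi\|_{\alpha/(\alpha-1)}\le D\|\varphi\|_1^{1-2/\alpha}.$$
Now apply (3).

Part (b): Write $\nu_0=\mathcal N(0,\Sigma)$, and let $P_0$ be the kernel with $b=0$. The matrix $\hat G=\Sigma^{-1/2}G\Sigma^{1/2}$ satisfies $\hat G\hat G^\top=I-\Sigma^{-1}\preceq\varrho^2I$. Nelson's theorem [20] then states that $P_0$ is a contraction from $L_{s}(\nu_0)$ to $L_{s'}(\nu_0)$ whenever $1\le s\le s'$ and $(s'-1)\varrho^2\le s-1$.

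By a change of measure and Hölder's inequality,
$$\int\varphi\,dP(\cdot|x,a)=\mathbb E\Big[\varphi(Gx+\xi)\,e^{\langle b,\xi\rangle-|b|^2/2}\Big]\le e^{\bar b^2}\big(P_0\varphi^{3/2}(x)\big)^{2/3}.$$
Therefore, for $s\ge3/2$,
$$\|M\varphi\|_{L_{\alpha(s)}(\nu_0)}\le e^{\bar b^2}\|\varphi\|_{L_s(\nu_0)},\qquad\alpha(s)=\tfrac32+(s-\tfrac32)/\varrho^2.\tag{13}$$

To pass from $\nu_0$ to $\nu$, drive the controlled and the uncontrolled system with the same initial state and noise. Given the past, their next states are Gaussian with identity covariance, and their means are at most $\bar b/(1-\varrho)$ apart. By joint convexity, for every $k\ge1$, both $\int(d\nu/d\nu_0)^kd\nu_0$ and $\int(d\nu_0/d\nu)^kd\nu$ are at most
$$\exp\big(k(k-1)\bar b^2/(2(1-\varrho)^2)\big).$$
This bounds $c_\rho$. By Hölder's inequality, it also lets us switch between $\nu$ and $\nu_0$ at the price of a dimension-free factor and an arbitrarily small increase of the exponent. Choose $s<2$ with $\alpha(s)>2$, choose $\alpha\in(2,\alpha(s))$, and apply (13). $\square$

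For these systems, realizability alone thus gives the rate $\tilde O(n^{-1/2})$, and the dimension enters only through $\log|\mathcal F|$. In contrast, the constant in Proposition 1 is infinite for every $\nu$ as soon as $G\ne0$. More generally, $M\varphi\le|\mathcal A|P^{\mathrm{unif}}\varphi$, so Part (a) applies whenever the kernel of the uniformly random policy is hypercontractive. For diffusions, related functional inequalities are known to give integrability of perturbed invariant densities (Wang [21]).

### 6.3 Approximation of $Q^*$ instead of per-iteration errors

Theorem 4 also applies to AVI itself. Let $\Pi$ be the $\nu$-average over the cells of a finite partition of $\mathcal X$, each of positive measure. The iteration $Q_{k+1}=\Pi T^*Q_k$ is a supremum-norm contraction, and we call its limit $Q_\infty$.

Put $h=|Q^*-\Pi Q^*|_{\mathcal A}$ and $u=|Q_\infty-\Pi Q^*|_{\mathcal A}$. By (1), $u\le\gamma\Pi(Mu+Mh)$. The level sets of $u$ are unions of cells, so Theorem 4(a) applies with $Mh$ in place of $h$. By (2) and Theorem 5, the greedy policy $\pi_\infty$ satisfies
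$$\mathcal L(\pi_\infty)\le2H\Big(\frac{BH+C}{\lambda}\|Mh\|_p+C\|h\|_p\Big).$$
Only the approximation error of $Q^*$ appears, measured in $L_p$ under an off-policy distribution. The classical bounds for aggregation measure this error in the supremum norm (Tsitsiklis and Van Roy [22], Van Roy [23]).

### 6.4 Small-set versus future-state concentrability

In Corollary 9, every future-state distribution has density at most $2/\min_\theta\mu(\theta)$, so with completeness the rate would be $n^{-1/2}$ [8]. Without completeness, any failure of invariance, however slight, makes the sample complexity $(1/\varepsilon)^{\Omega(H)}$. The hardness found in [10] is therefore typical of systems with a persistent context.

The transition is explicit. Take two states, a uniform $\mu$, and
$$S_a=(1-\chi)P_\Theta,\qquad K_a=\chi P_\Theta,\qquad P_\Theta=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},$$
so that the context is redrawn with probability $\chi<1$. By (9), $\Lambda_2=(1-\chi)(3+\sqrt2)/4$. The minimax exponent equals $1/2$ exactly when $\gamma(1-\chi)\le4/(3+\sqrt2)\approx0.906$.

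**Remark 1.** *Theorem 6 holds for every MDP with $\gamma\Lambda_p<1$. The matching lower bound is proved for the kernels of Definition 7, with independent transitions and rewards that may depend on the next state. We do not claim it for all kernels or for trajectory data.*

## 7 Conclusion

The usual analysis of AVI and API bounds the error of each fit and then propagates these errors along the future-state distributions. We have propagated errors along their own level sets, where the relevant residuals can be estimated. This requires only a one-step inequality on small sets. The same inequality bounds expected concentrability, removes the need for completeness, and identifies the minimax exponent of every contextual MDP in Definition 7.

Several questions remain. Our procedure examines all pairs in $\mathcal F$, which is practical for choosing among the outputs of AVI or API runs but not for searching a large function space. We have not tried to optimize the power of $H$. Finally, $\Lambda_p$ takes a maximum over all actions, and it would be valuable to find a counterpart that involves a single comparison policy.

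## References

[1] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. In *NIPS*, 2010.

[2] R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

[3] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

[4] A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

[5] R. Munos and Cs. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

[6] B. Scherrer. Approximate policy iteration schemes: A comparison. In *ICML*, 2014.

[7] T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020.

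[8] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

[9] Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[10] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

[11] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690, 1997.

[12] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[13] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*, 2024.

[14] A. Zanette. When is realizability sufficient for off-policy reinforcement learning? In *ICML*, 2023.

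[15] P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv preprint, 2025.

[16] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[17] J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

[18] F.-Y. Wang. Functional inequalities for empty essential spectrum. *Journal of Functional Analysis*, 170:219–245, 2000.

[19] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, 15, 1965.

[20] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

[21] F.-Y. Wang. Integrability conditions for SDEs and semilinear SPDEs. *Annals of Probability*, 45, 2017.

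[22] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

[23] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31:234–244, 2006.
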